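# A simultaneous confidence band of exact minimax width for the correlation curve

Claude

*Autonomous unpublished manuscript*

**Abstract** The smallest asymptotic width of an honest simultaneous confidence band (SCB) for the correlation curve is determined, including its constant. The mean and variance functions lie in known Hölder balls of orders $s>1$ and $0<t<s$. The design density is unknown, positive and Hölder continuous. The errors have an unknown conditional law with $4+\delta$ moments and with Hölder continuous, nondegenerate skewness and kurtosis. A plug-in SCB is shown to cover the curve on the entire design interval with probability tending to one, uniformly over the model. A local minimax bound shows that no SCB of any fixed confidence level has a smaller leading constant on any subinterval. The constant is governed by the slope if $3t>s-1$ and by the variance function if $3t<s-1$. If $3t=s-1$, it has two phases, as in the generalized random energy model. Under the model assumptions of Zhang and Yang (2017), a version that needs no Hölder constants is valid for each fixed law and is narrower than their SCB by a factor growing faster than $\log^{3/7}n$.

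**Keywords** Confidence band · Correlation curve · Exact constant · Heteroscedasticity · Optimal recovery

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62C20

## 1 Introduction

In a homoscedastic linear model, the correlation between $X$ and $Y$ is a function of the slope, the error variance and $\sigma_1^2=\operatorname{var}(X)$. In the nonparametric model

$$Y=\mu(X)+\sigma(X)\varepsilon,\qquad \mathsf E(\varepsilon\mid X)=0,\quad \mathsf E(\varepsilon^2\mid X)=1, \tag{1}$$

the slope $\beta=\mu'$ and the variance $v=\sigma^2$ depend on the covariate. Inserting them in the same formula gives the correlation curve of Bjerve and Doksum (1993) and Doksum et al. (1994),

$$\rho(x)=\frac{\sigma_1\beta(x)}{\{\sigma_1^2\beta^2(x)+v(x)\}^{1/2}}. \tag{2}$$

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The covariate ranges over a compact interval, which by affine invariance is taken to be $[0,1]$.

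Zhang and Yang (2017, Theorem 2) obtained an SCB for $\rho$ when $\mu\in C^3$, $v\in C^2$ and the errors have more than five moments. It has asymptotic level $1-\alpha$ for each fixed law, on an interval that omits the boundary. Its bandwidth must be $o\{(n\log n)^{-1/7}\}$, so its width is of larger order than $(\log n/n)^{2/7}\log^{3/7}n$. Their theorem leaves open how narrow an SCB for $\rho$ can be.

More is known for a single curve. Giné and Nickl (2010) and Chernozhukov et al. (2014) construct honest, that is, uniformly valid, bands of nearly optimal or optimal order. Exact sup-norm constants were found by Korostelev (1993) and, for all Hölder orders and for derivatives, by Donoho (1994) through optimal recovery. Bertin (2004) and Gaïffas (2007) treated random designs. The latter is the closest work on sharp bands: it gives a spatially varying constant and an SCB for the mean under homoscedastic Gaussian errors. For variance functions, Wang et al. (2008) and Shen et al. (2020) give minimax rates, and Brutsche and Riepl (2026) give an exact constant for testing constancy of a Gaussian volatility.

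These results do not yield the constant for $\rho$. The curve combines two functions that are estimated from the same data at different scales, and their largest errors need not occur at the same place. Moreover, model (1) restricts only moments of the errors. This paper finds the exact constant for Hölder orders $s>1$ and $0<t<s$ of $\mu$ and $v$, under Assumptions (C1)–(C4) below.

Two modifications of the usual plug-in estimator are needed. First, the two bandwidths are chosen jointly, from a concave program whose constraints are those of the two-level generalized random energy model of Derrida (1985). Second, the squared residuals of Fan and Yao (1998) and Cai and Yang (2015) are clipped and corrected for skewness. Such a correction is familiar in root-$n$ problems with moment restrictions, see Chamberlain (1987) and Müller et al. (2003).

Section 2 defines the SCB and states the matching upper and lower bounds. Section 3 discusses tuning and returns to the setting of Zhang and Yang (2017). Section 4 concludes, and the proofs are in the Appendix.

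## 2 Main result

Let $f$ be the density of $X$, and put $\kappa_k(x)=\mathsf E(\varepsilon^k\mid X=x)$ and $\tau^2=\kappa_4-1-\kappa_3^2$. For $u>0$ and $p=\lceil u\rceil-1$, the Hölder seminorm is

$$[g]_u=\sup_{x\ne x'}|g^{(p)}(x)-g^{(p)}(x')|/|x-x'|^{u-p}.$$

Fix $s>1$, $0<t<s$ and $L_1,L_2>0$. The slope and the variance are $g_j^{(d_j)}$, $j=1,2$, where $(g_1,s_1,d_1)=(\mu,s,1)$ and $(g_2,s_2,d_2)=(v,t,0)$. Let $p_j=\lceil s_j\rceil-1$ and

$$\gamma_j=\frac{s_j-d_j}{2s_j+1},\quad \lambda_j=\frac2{2s_j+1},\quad h_j=\Big(\frac{\log n}n\Big)^{1/(2s_j+1)},\quad r_{nj}=\Big(\frac{\log n}n\Big)^{\gamma_j}. \tag{3}$$

Put $r_n=\max(r_{n1},r_{n2})$ and $\iota_j=\lim r_{nj}/r_n\in\{0,1\}$. Thus $\iota_1=1$ exactly when $3t\ge s-1$, and $\iota_2=1$ exactly when $3t\le s-1$.

The optimal recovery constants are

$$C_j=\sup\{g^{(d_j)}(0):\ g\in C_c^\infty(\mathbb R),\ [g]_{s_j}\le1,\ \|g\|_2\le1\}. \tag{4}$$

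The partial derivatives of (2) in $\beta$ and $v$, and the two local noise levels, are

$$D_1=\frac{\sigma_1(1-\rho^2)^{3/2}}{\sigma},\quad D_2=-\frac{\rho(1-\rho^2)}{2v},\quad V_1=\frac vf,\quad V_2=\frac{v^2\tau^2}f. \tag{5}$$

Define

$$a_j(x)=|D_j(x)|\,C_jL_j^{1-2\gamma_j}V_j(x)^{\gamma_j}, \tag{6}$$

$$\mathcal Y=\{y\in[0,\infty)^2:\ y_1\le\lambda_1,\ y_1+y_2\le\lambda_2\},\qquad \mathcal M(A_1,A_2)=\max_{y\in\mathcal Y}\,(A_1y_1^{\gamma_1}+A_2y_2^{\gamma_2}).$$

The optimal half-width will be shown to be $r_nW(x)$, where

$$W(x)=\mathcal M\{\iota_1a_1(x),\iota_2a_2(x)\}. \tag{7}$$

If $3t=s-1$, then $\gamma_1=\gamma_2=:\gamma$ and $\lambda_2=3\lambda_1$. With $q=1/(1-\gamma)$, the maximum on the line $y_1+y_2=\lambda_2$ is at $y_j\propto a_j^q$. This point satisfies $y_1\le\lambda_1$ exactly when $a_2^q\ge2a_1^q$. Hence

$$W=\begin{cases}\lambda_1^{\gamma_1}a_1,&3t>s-1,\\ \lambda_1^{\gamma}(a_1+2^\gamma a_2),&3t=s-1,\ a_2^q\le2a_1^q,\\ \lambda_2^\gamma(a_1^q+a_2^q)^{1/q},&3t=s-1,\ a_2^q\ge2a_1^q,\\ \lambda_2^{\gamma_2}a_2,&3t<s-1.\end{cases} \tag{8}$$

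To construct the SCB, call a kernel $K_j\in C_c^\infty$, supported in $[-R,R]$, *admissible with constant* $\bar C_j$ if

$$\|K_j\|_2\le2\gamma_j\bar C_j,\qquad \Big|g^{(d_j)}(0)-\int K_jg\Big|\le(1-2\gamma_j)\bar C_j[g]_{s_j} \tag{9}$$

for every $g$ on $[-R,R]$ with finite seminorm. This forces $\int u^kK_j(u)\,du=1\{k=d_j\}$ for $0\le k\le p_j$. By Lemma 1, $\bar C_j$ can be arbitrarily close to $C_j$. Fix two admissible kernels and a tolerance $\eta>0$.

Given responses $Z_{ij}$, let $F_{j,x,B}$ be the least-squares polynomial of degree $p_j$ for the points $(X_i,Z_{ij})$ with $|X_i-x|\le B$. Take $Z_{i1}=Y_i$ and set

$$\tilde\mu(x)=F_{1,x,h_1}(x),\qquad \tilde\beta(x)=F'_{1,x,h_1}(x),\qquad \hat e_i=Y_i-\tilde\mu(X_i).$$

On the window $[x-1/\log n,x+1/\log n]\cap[0,1]$, let $\hat f(x)$ be the fraction of design points divided by the window length, and let $\hat m_k(x)$ be the average of $\hat e_i^k$. Put

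$$\hat V_1=\hat m_2/\hat f,\qquad \hat V_2=(\hat m_4-\hat m_2^2-\hat m_3^2/\hat m_2)/\hat f,\qquad \hat c=\hat m_3/\hat m_2.$$

If $3t>s-1$, put $\hat V_2=1$ and $\hat c=0$ instead. Let $\hat D_j$ be $D_j$ evaluated at $\tilde\beta$, $\hat m_2$ and the sample standard deviation $\hat\sigma_1$ of the $X_i$, and let

$$\hat A_j=\iota_j|\hat D_j|\bar C_jL_j^{1-2\gamma_j}\hat V_j^{\gamma_j}+\eta,\qquad \hat W=\mathcal M(\hat A_1,\hat A_2).$$

The unique maximizer $\hat y(x)\in\mathcal Y$ in the definition of $\hat W(x)$ determines the bandwidths

$$H_j(x)=h_j\{\hat y_j(x)\hat V_j(x)/L_j^2\}^{1/(2s_j+1)}. \tag{10}$$

Let $\psi(u)=\max\{-T,\min(u,T)\}$ with $T=h_2^{-t/2}/\log n$. The responses for the variance at $x$ are

$$Z_{i2}=\psi(\hat e_i)^2-\hat c(x)\psi(\hat e_i).$$

If $[x-RH_j,x+RH_j]\subset[0,1]$, write $F=F_{j,x,RH_j}$ and define

$$S_j(x)=F^{(d_j)}(x)+\frac1{nH_j^{1+d_j}\hat f(x)}\sum_{i=1}^nK_j\Big(\frac{X_i-x}{H_j}\Big)\{Z_{ij}-F(X_i)\}. \tag{11}$$

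Otherwise let $S_j(x)=F_{j,x,B}^{(d_j)}(x)$ with $B=h_j\log^{-1/8}n$. The use of a smaller window at the boundary follows Gaïffas (2007). Let $\hat\rho$ be (2) with $(\sigma_1,\beta,v)$ replaced by $(\hat\sigma_1,S_1,S_2)$. The SCB is

$$\hat\rho(x)\pm r_n\hat W(x),\qquad x\in[0,1]. \tag{12}$$

It is taken to be $[-1,1]$ wherever one of these quantities is undefined.

Fix $\delta\in(0,4]$ and $0<\nu<\min(t,1)$. The class $\mathcal P(M)$ consists of the laws (1) that satisfy the following at every $x\in[0,1]$.

- (C1) *$[\mu]_s\le L_1$, $[v]_t\le L_2$, $|\mu|\le M$ and $M^{-1}\le v\le M$.*
- (C2) *$M^{-1}\le f\le M$ and $[f]_\nu\le M$.*
- (C3) *$\mathsf E(|\varepsilon|^{4+\delta}\mid X=x)\le M$.*
- (C4) *$[\kappa_3]_\nu\le M$, $[\kappa_4]_\nu\le M$ and $\tau^2\ge M^{-1}$.*

The SCB does not use $M$, $\delta$ or $\nu$. The errors need not be continuous or independent of $X$, and $\tau^2$ vanishes only for two-point laws. A subscript $P$ indicates dependence on the law.

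**Proposition 1** *Let $\bar a_j=a_j\bar C_j/C_j$. There is a random function $y(x)$ with values in $\mathcal Y$ such that, uniformly in $x\in[0,1]$ and $P\in\mathcal P(M)$,*

$$\frac{|\hat\rho(x)-\rho(x)|}{r_n}\le\sum_{j=1}^2\iota_j\bar a_j\big\{\hat y_j^{\gamma_j}+\gamma_j\hat y_j^{\gamma_j-1}(y_j-\hat y_j)\big\}+o_p(1). \tag{13}$$

The expression in braces is the tangent to $y_j^{\gamma_j}$ at $\hat y_j$. The optimality of $\hat y$ therefore gives the upper bound.

**Theorem 1** *For every $M$, as $n\to\infty$,*

$$\inf_{P\in\mathcal P(M)}P\{|\hat\rho(x)-\rho(x)|\le r_n\hat W(x)\text{ for all }x\in[0,1]\}\to1,$$

*and $\hat W=\mathcal M(\iota_1\bar a_1+\eta,\iota_2\bar a_2+\eta)+o_p(1)$ uniformly in $x$ and $P$. The kernels and $\eta$ can be made to depend on $n$, but not on $M$, so that the coverage statement remains true and*

$$\sup_{x\in[0,1]}|\hat W(x)-W_P(x)|=o_p(1)\quad\text{uniformly over }\mathcal P(M).$$

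*If $3t>s-1$, Assumption (C4) is not needed.*

The constant cannot be reduced, even near one law and one point.

**Theorem 2** *Let $P_0\in\mathcal P(M_0)$, $M>M_0$ and $\eta_0>0$. Let $\mathcal N$ consist of the laws in $\mathcal P(M)$ that have the design density of $P_0$ and whose $\mu,\beta,v,\kappa_3,\kappa_4$ are uniformly within $\eta_0$ of those of $P_0$. Let $x_0$ be an interior point of an interval $J\subset[0,1]$, and let $0<w<W_{P_0}(x_0)$. Then, with the supremum taken over all estimators,*

$$\sup_{\check\rho}\inf_{P\in\mathcal N}P\Big\{\sup_{x\in J}|\check\rho(x)-\rho_P(x)|\le wr_n\Big\}\to0.$$

*Consequently, if $\alpha\in(0,1)$ and a band $[\rho_n^-,\rho_n^+]$ satisfies $\liminf_n\inf_{P\in\mathcal N}P(\rho_n^-\le\rho_P\le\rho_n^+\text{ on }J)\ge1-\alpha$, then*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal N}P\Big\{\sup_{x\in J}(\rho_n^+-\rho_n^-)(x)>2wr_n\Big\}\ge1-\alpha.$$

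For small $J$ and $\eta_0$, $W_P(x)$ is close to $W_{P_0}(x_0)$ throughout $J$ and $\mathcal N$. The two theorems thus identify $2W$ as the exact local minimax constant for the width at scale $r_n$, at every confidence level.

Two features of (8) deserve comment. When $3t=s-1$, bounding the two estimation errors separately gives $\lambda_1^\gamma a_1+\lambda_2^\gamma a_2$. This is strictly larger than $W$ wherever $\rho\ne0$, because $(\lambda_1,\lambda_2)\notin\mathcal Y$. The phase is determined by

$$\frac{a_2}{a_1}=\frac{|\beta|}{2v}\,\frac{C_2}{C_1}\Big(\frac{L_2}{L_1}\Big)^{1-2\gamma}(v\tau^2)^\gamma,$$

so both phases can occur along one curve.

Also, $a_2$ involves $\kappa_4-1-\kappa_3^2$, whereas plain squared errors have variance factor $\kappa_4-1$ even when $\mu$ is known. For centered exponential errors these factors are $4$ and $8$.

## 3 Implementation

Any $K_j\in C_c^\infty$ with $\int u^kK_j(u)\,du=1\{k=d_j\}$ for $0\le k\le p_j$ may be used in (12). By Taylor's formula it is admissible with

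$$\bar C_j=\max\Big\{\frac{\|K_j\|_2}{2\gamma_j},\ \frac{\int|u|^{s_j}|K_j(u)|\,du}{p_j!\,(1-2\gamma_j)}\Big\}.$$

The kernel affects the constant in the width, but not the validity of the SCB. Computing $\hat y(x)$ is a concave maximization over $y_1\in[0,\lambda_1]$, with $y_2=\lambda_2-y_1$.

Honest inference requires prior smoothness information, see Low (1997). For coverage at each fixed law, which is the guarantee in Zhang and Yang (2017), the Hölder constants need not be known in their setting.

**Corollary 1** *Consider a fixed law with $\mu\in C^3[0,1]$, $v>0$, and $[v]_t<\infty$ for some $t\in(2/3,3)$, that satisfies (C2) and (C3) for some $M$. Compute (12) with $s=3$, this $t$, arbitrary $L_1,L_2,\eta>0$, and admissible kernels with $\int u^3K_1(u)\,du=0$. Then the SCB covers $\rho$ on $[0,1]$ with probability tending to one, and its maximal width is $O_p\{(\log n/n)^{2/7}\}$.*

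With $t=2$, this applies to every law allowed by Assumptions (A1)–(A3) of Zhang and Yang (2017). The ratio of their width to this one grows faster than $\log^{3/7}n$.

## 4 Conclusions

Under (C1)–(C4), with $s>1$ and $0<t<s$, the minimax half-width of an SCB for the correlation curve is $r_n\{W(x)+o(1)\}$, and a plug-in band attains it on the whole interval. The result is first order. The coverage of (12) tends to one rather than to $1-\alpha$, and the smaller terms through which $\alpha$ affects the width are not determined. The case $t\ge s$ and finite-sample performance are not studied.

The lower bound concerns the moment model (1). If the whole error law is assumed to vary smoothly with $x$, score-based methods such as that of Young et al. (2026) may allow a smaller constant.

## Appendix

Up to the end of the proof of Theorem 1, all order symbols are uniform in $x\in[0,1]$ and $P\in\mathcal P(M)$, and $c=\sigma\kappa_3$. In that part, if $3t>s-1$, read $c=0$ and $V_2=1$. This does not change $W$, and (C4) is then never used. Note that $nh_j^{2s_j+1}=\log n$. Since $t<s$, both $h_2/h_1$ and $h_1^s/h_2^t$ tend to zero polynomially fast.

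One elementary fact is used twice.

(F) An element of a Hilbert space can be approximated from a dense linear subspace while its inner products with finitely many given vectors are kept fixed.

Indeed, these inner products map the subspace and the whole space onto the same finite-dimensional range, so a small correction restores them.

The first lemma is a form of the optimal recovery duality of Donoho (1994).

**Lemma 1** *One has $0<C_j<\infty$, and for every $\eta>0$ there is an admissible kernel with $\bar C_j\le C_j+\eta$.*

*Proof* Drop the index $j$. For $R\ge1$ and $g$ on $[-R,R]$, let $\|g\|=\max([g]_s,\|g\|_2)$. Taylor's formula on unit intervals and the equivalence of norms on polynomials give $\|g^{(k)}\|_\infty\le A\|g\|$ for $k\le p$, with $A$ independent of $R$. Thus $C<\infty$, and $C>0$ is clear.

Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near zero. If $\|g\|\le1$, Leibniz's rule gives $[\chi(\cdot/R)g]_s\le1+O(R^{p-s})$, while $\|\chi(\cdot/R)g\|_2\le1$. Mollification increases neither quantity and changes the $d$th derivative at zero arbitrarily little. For large $R$, the functional $g\mapsto g^{(d)}(0)$ therefore has norm at most $C+\eta/2$.

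Embed $g$ diagonally in the product of the Hölder space and $L^2[-R,R]$, with the maximum of the two seminorms. The Hahn–Banach theorem gives $K\in L^2[-R,R]$ and $b\ge0$ with

$$\Big|g^{(d)}(0)-\int Kg\Big|\le b[g]_s,\qquad b+\|K\|_2\le C+\eta/2.$$

By (F), approximate $K$ by $\tilde K\in C_c^\infty(-R,R)$ with the same moments up to order $p$. Subtracting the Taylor polynomial of $g$ gives $|\int(K-\tilde K)g|\le A_R\|K-\tilde K\|_2[g]_s$. So one may assume that $K$ is smooth, $b>0$ and $b+\|K\|_2\le C+\eta$.

Replacing $K$ by $a^{-1-d}K(\cdot/a)$ multiplies $b$ by $a^{s-d}$ and $\|K\|_2$ by $a^{-d-1/2}$. It leaves

$$\bar C=\{b/(1-2\gamma)\}^{1-2\gamma}\{\|K\|_2/(2\gamma)\}^{2\gamma}$$

unchanged, and $\bar C\le C+\eta$ by the weighted arithmetic–geometric mean inequality. Choosing $a$ so that the two terms in braces are equal gives (9). ∎

Let $e_i=Y_i-\mu(X_i)$. Let $\bar e_i$, $\bar\psi_i$ and $\bar q_i$ be $e_i1\{|e_i|\le n^{1/4}\}$, $\psi(e_i)$ and $\psi(e_i)^2$, each centered conditionally on $X_i$. Below, $(\xi,j)$ is one of $(\bar e,1)$, $(\bar\psi,2)$ and $(\bar q,2)$. In each case the $\xi_i$ have bounded conditional variances and $|\xi_i|=o(h_j^{-s_j})$. For $\bar e$ this uses $s/(2s+1)>1/4$. For an interval $I$, write $N(I)=\#\{i:X_i\in I\}$ and $\xi(I)=\sum_{X_i\in I}\xi_i$.

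**Lemma 2** *(a) On an event that depends only on the design and has probability tending to one,*

$$N(I)=nf(x)|I|+o(nB) \tag{14}$$

*uniformly over $h_2/\log n\le B\le1/\log n$ and intervals $I\subset[x-B,x+B]\cap[0,1]$.*

*(b) For fixed $A$, $\sup_{|I|\le Ah_j}|\xi(I)|=O_p(nh_j^{1+s_j})$. The supremum over intervals contained in $[0,Ah_j]\cup[1-Ah_j,1]$ is $O_p\{(nh_j)^{1/2}\}$.*

*Proof* Bernstein's inequality and a union bound give

$$\Big|N(I)-n\int_If\Big|=O\{(n|I|\log n)^{1/2}+\log n\}$$

for all intervals with endpoints in $n^{-1}\mathbb Z$, with probability tending to one. Monotonicity extends this to all intervals. Part (a) follows from (C2) and $nh_2/\log^2n\to\infty$.

For (b), condition on a design satisfying (a). There are at most $n^2$ distinct nonempty sums, each of variance $O(nh_j)$. Apply Bernstein's inequality at a large multiple of $(nh_j\log n)^{1/2}=nh_j^{1+s_j}$. Its linear term is negligible because $|\xi_i|=o(h_j^{-s_j})$, so a union bound gives the first claim. The second is Kolmogorov's maximal inequality for the ordered design points. ∎

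Approximation by step functions turns (14) into

$$\frac1{nB}\sum_{|X_i-x|\le B}k\Big(\frac{X_i-x}B\Big)=f(x)\int_{|u|\le1,\ x+Bu\in[0,1]}k(u)\,du+o(1), \tag{15}$$

uniformly over any bounded equicontinuous family of functions $k$. Summation by parts gives, with TV the total variation,

$$\Big|\sum_{X_i\in I}k(X_i)\xi_i\Big|\le\{\|k\|_\infty+\mathrm{TV}(k)\}\sup_{I'\subset I}|\xi(I')|. \tag{16}$$

Put $\xi_{i1}=\bar e_i$ and $\xi_{i2}=\bar q_i-\hat c(x)\bar\psi_i$. Let $T_xg_j$ be the Taylor polynomial of degree $p_j$ at $x$.

**Lemma 3** *The differences $\hat f-f$, $\hat c-c$, $\hat V_j-V_j$ and $\hat D_j-D_j$ are $o_p(1)$. For fixed $A$, uniformly over $h_j/\log n\le B\le Ah_j$,*

$$Z_{ij}=g_j(X_i)+\xi_{ij}+R_{ij},\qquad \frac1{nB}\sum_{|X_i-x|\le B}|R_{ij}|=o_p(h_j^{s_j}/\log n), \tag{17}$$

*and the coefficients in $F_{j,x,B}-T_xg_j=\sum_k\vartheta_k\{(\cdot-x)/B\}^k$ satisfy*

$$\max_k|\vartheta_k|\le O_p(1)\Big\{B^{s_j}+\frac1{nB}\sup_{I\subset[x-B,x+B]}\Big|\sum_{X_i\in I}\xi_{ij}\Big|\Big\}+o_p(h_j^{s_j}/\log n). \tag{18}$$

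*Proof* By (C3), $\max_i|e_i|\le n^{1/4}$ with probability tending to one, and then $R_{i1}=O(n^{-3/4})$. This proves (17) for $j=1$. By (15), the normalized Gram matrices of the local fits have eigenvalues bounded away from zero. The normal equations, Taylor's formula and (16) then show that (17) implies (18). Taking $j=1$ and $B=h_1$, and using Lemma 2, gives $\tilde\mu-\mu=O_p(h_1^s)$ and $\tilde\beta-\beta=O_p(r_{n1})$.

The inequality of von Bahr and Esseen (1965) states that $\mathsf E|\sum U_i|^u\le2\sum\mathsf E|U_i|^u$ for independent centered $U_i$ and $1\le u\le2$. Apply it conditionally on the design with $u=1+\delta/4$, together with Doob's inequality. For $k\le4$ this gives

$$\sup_I\Big|\sum_{X_i\in I}\{e_i^k-\mathsf E(e_i^k\mid X_i)\}\Big|=O_p(n^{1/u})=o_p(n/\log n).$$

Also $|\hat e_i^k-e_i^k|\le O_p(h_1^s)(1+e_i^4)$. With (14) and the equicontinuity of the conditional moments, this proves consistency of $\hat f$ and of the $\hat m_k$ that are used. Since $\sigma_1$ is bounded away from zero and $\hat\sigma_1-\sigma_1=O_p(n^{-1/2})$, the first assertion follows.

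Finally, $\psi$ is 1-Lipschitz, and by (C3) both $\mathsf E\{\psi(e_i)^2\mid X_i\}-v(X_i)$ and $\mathsf E\{\psi(e_i)\mid X_i\}$ are $O(T^{-2-\delta})$. Hence

$$|R_{i2}|\le O_p(h_1^s)\{1+\psi(e_i)^2\}+O_p(T^{-2-\delta}).$$

Both $h_1^s$ and $T^{-2-\delta}$ are $o(h_2^t/\log n)$. By Lemma 2, the sum of $1+\psi(e_i)^2$ over the window is $O_p(nB+nh_2^{1+t})=O_p(nB)$. This proves (17), and so (18), for $j=2$. ∎

Let $\xi^0_{ij}$ be $\xi_{ij}$ with $c(x)$ in place of $\hat c(x)$. Define

$$z_j(x,b_j)=\frac{\sum_iK_j\{(X_i-x)/(b_jh_j)\}\,\xi_{ij}^0}{f(x)\|K_j\|_2\{nb_jh_jV_j(x)\log n\}^{1/2}},$$

except that $z_2=0$ if $3t>s-1$.

**Lemma 4** *For fixed $A>1$, uniformly over $x$ and $b_1,b_2\in[A^{-1},A]$,*

$$z_1^2\le\lambda_1+o_p(1),\qquad z_1^2+z_2^2\le\lambda_2+o_p(1).$$

*Proof* Condition on a design satisfying Lemma 2(a). Whenever $z_j$ is given by the ratio, the variance of $\xi_{ij}^0$ on the kernel window is $f(x)V_j(x)+o(1)$. For $j=2$ this follows from (C3), (C4) and the identity $\operatorname{var}(e^2-ce\mid X=x)=v^2\tau^2$. Thus (15) gives $\operatorname{var}(z_j)\le\{1+o(1)\}/\log n$.

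Only $O(nh_2)$ observations enter both sums, so

$$\operatorname{cov}(z_1,z_2)=O\{(h_2/h_1)^{1/2}/\log n\}=o(1/\log n).$$

Every summand of $z_j$ is $o(1/\log n)$. For fixed $u>0$, Bernstein's inequality therefore gives, uniformly over unit vectors $\mathbf u$,

$$P\{\mathbf u^T(z_1,z_2)^T>u\mid X_1,\dots,X_n\}\le n^{-u^2/2+o(1)}.$$

For the first claim, take a grid of mesh $h_1/\log n$ in $x$ and $1/\log n$ in $b_1$. It has $n^{\lambda_1/2+o(1)}$ points. For the second, take mesh $h_2/\log n$ in $x$, and mesh $1/\log n$ in $b_1$, $b_2$ and the angle of $\mathbf u$. This grid has $n^{\lambda_2/2+o(1)}$ points. Union bounds with $u^2>\lambda_1$ and $u^2>\lambda_2$ prove the claims on the grids.

Moving $(x,b_j)$ to a nearest grid point changes the kernel function by $O(1/\log n)$ in supremum norm and in total variation. It changes $c(x)$ by $o(1)$ and the denominator by a factor $1+o(1)$. By (16) and Lemma 2(b), $z_j$ changes by $o_p(1)$. ∎

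The last lemma serves the lower bound. It uses the standard comparison of a binary experiment with an erasure channel. The *overlap* of two laws is $\int\min(dQ^+,dQ^-)$.

**Lemma 5** *Let $\zeta_k$ and $\zeta_{kl}$, $1\le k\le N_1$, $1\le l\le N_2$, be independent uniform signs. Given the signs, suppose that independent observations are made, one for each sign, with laws $Q^\pm$ depending only on that sign. Suppose the overlaps are at least $\pi_1$ for the $\zeta_k$ and at least $\pi_2$ for the $\zeta_{kl}$. Then, for any possibly randomized sign-valued statistics $\hat\zeta_{kl}$,*

$$P\{\text{no }(k,l)\text{ has }\zeta_k=\zeta_{kl}=-\hat\zeta_{kl}\}\le\exp\{-N_1\pi_1\min(1,N_2\pi_2)/8\}.$$

*Proof* Write each pair as $Q^\pm=\pi_jQ^0+(1-\pi_j)\tilde Q^\pm$, with probability measures $Q^0,\tilde Q^\pm$. Call a sign erased if its observation is drawn from $Q^0$. Erasures are independent of each other and of the signs. Given the erasures, the observations and the randomization, the erased signs are independent and uniform.

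Call $k$ good if $\zeta_k$ and at least one $\zeta_{kl}$ are erased. These events are independent, with probability

$$p=\pi_1\{1-(1-\pi_2)^{N_2}\}\ge\pi_1\min(1,N_2\pi_2)/2.$$

For each good $k$, choose the first erased $l$. The events $\zeta_k=\zeta_{kl}=-\hat\zeta_{kl}$ for these pairs are conditionally independent, each with probability $1/4$. The probability that none occurs is $(1-p/4)^{N_1}$. ∎

*Proof of Proposition 1* For $A_1,A_2>0$, the objective defining $\mathcal M$ is strictly concave and has infinite slope at the axes. Its maximizer is thus unique, continuous in $(A_1,A_2)$, and positive in both coordinates. By Lemma 3, with probability tending to one, all $\hat y_j(x)$ and $H_j(x)/h_j$ lie in a fixed compact subset of $(0,\infty)$.

The boundary rule is then used only within $O(h_j)$ of an endpoint. There (18) and the second part of Lemma 2(b), with $B=h_j\log^{-1/8}n$, give

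$$|S_j-g_j^{(d_j)}|=B^{-d_j}O_p(B^{s_j}+h_j^{s_j}\log^{-3/8}n)=o_p(r_{nj}).$$

At other points, drop the index $j$ and put

$$U_i=(X_i-x)/H,\qquad G(u)=H^{-s}(g-T_xg)(x+Hu).$$

The functions $G$ satisfy $[G]_s\le L$ and vanish at zero with their first $p$ derivatives. They form a bounded equicontinuous family on $[-R,R]$. Write $F-T_xg=\sum_k\vartheta_k\{(\cdot-x)/H\}^k$. By (18), $\vartheta_k=O_p(h^s)$. From (11) and (17),

$$H^d(S-g^{(d)})=\frac{\sum_iK(U_i)\{H^sG(U_i)+\xi_i+R_i\}}{nH\hat f}+\sum_k\vartheta_k\Big[1\{k=d\}-\frac{\sum_iK(U_i)U_i^k}{nH\hat f}\Big].$$

The square brackets are $o_p(1)$ by (15) and the moments of $K$. Applying (15)–(17) and Lemmas 2 and 3 to the first term yields

$$H^d(S-g^{(d)})=H^s\int KG+\frac{\sum_iK(U_i)\xi_i^0}{nHf}+o_p(h^s). \tag{19}$$

In particular, $S_j-g_j^{(d_j)}=O_p(r_{nj})$ for both $j$.

Now let $\iota_j=1$. By (9),

$$\Big|\int KG\Big|\le(1-2\gamma)\bar CL. \tag{20}$$

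With $z=z_j(x,H/h)$, the second term of (19) equals $z\|K\|_2\{V\log n/(nH)\}^{1/2}$. By (10), the square root is $LH^s\hat y^{-1/2}\{1+o_p(1)\}$, and $LH^{s-d}=L^{1-2\gamma}(\hat y\hat V)^\gamma r_{nj}$. Hence, using (9) and then $2|z|\hat y^{-1/2}\le1+z^2/\hat y$,

$$\begin{aligned}|S-g^{(d)}|/r_{nj}&\le\bar CL^{1-2\gamma}V^\gamma\hat y^\gamma\{1-2\gamma+2\gamma|z|\hat y^{-1/2}\}+o_p(1)\\ &\le\bar CL^{1-2\gamma}V^\gamma\{\hat y^\gamma+\gamma\hat y^{\gamma-1}(z^2-\hat y)\}+o_p(1).\end{aligned}$$

The leading term is positive, so this bound also holds at boundary points.

Let $y(x)$ be the point of $\mathcal Y$ nearest to $(z_1^2,z_2^2)$. By Lemma 4 their distance is $o_p(1)$. Taylor expansion of (2) gives

$$\hat\rho-\rho=D_1(S_1-\beta)+D_2(S_2-v)+O_p(r_n^2+n^{-1/2}).$$

A term with $\iota_j=0$ is $o_p(r_n)$, and (13) follows. ∎

*Proof of Theorem 1* Let $E_j$ denote the expression in braces in (13). Since $y\in\mathcal Y$ and $\mathcal Y$ is convex, optimality of $\hat y$ gives

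$$\sum_j\hat A_j\gamma_j\hat y_j^{\gamma_j-1}(y_j-\hat y_j)\le0,$$

that is, $\sum_j\hat A_jE_j\le\hat W$. Moreover $E_j\ge(1-\gamma_j)\hat y_j^{\gamma_j}$. So, with probability tending to one, the $E_j$ are bounded and bounded away from zero. Since $\hat A_j=\iota_j\bar a_j+\eta+o_p(1)$, Proposition 1 gives

$$|\hat\rho-\rho|/r_n\le\hat W-\eta(E_1+E_2)+o_p(1).$$

This proves coverage. The limit of $\hat W$ follows because $\mathcal M$ is Lipschitz.

For the last assertion, let the $k$th band use $\eta=1/k$ and kernels with $C_j\le\bar C_j\le C_j+1/k$. Choose increasing $n_k$ such that, for $n\ge n_k$ and all $P\in\mathcal P(k)$, with probability at least $1-1/k$ this band covers $\rho$ and its $\hat W$ is within $1/k$ of its limit. Use the $k$th band for $n_k\le n<n_{k+1}$. On each fixed $\mathcal P(M)$, that limit differs from $W_P$ by $O(1/k)$. ∎

*Proof of Theorem 2* Quantities $a_j,D_j,V_j,\kappa_3,\tau$ without arguments refer to $P_0$ at $x_0$.

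*Step 1: a locally polynomial base law.* For $\Delta>0$ let

$$\Pi(x)=x_0+\operatorname{sgn}(x-x_0)(|x-x_0|-\Delta)_+.$$

Define $g_{j*}$ by $g_{j*}^{(p_j)}=g_j^{(p_j)}\circ\Pi$, keeping the lower derivatives at $x_0$ unchanged. Let $P_*$ have mean $\mu_*=g_{1*}$, variance $v_*=\sigma_*^2=g_{2*}$ and the design density of $P_0$. At $x$, give it the standardized error law that $P_0$ has at $\Pi(x)$.

The map $\Pi$ is 1-Lipschitz and tends uniformly to the identity as $\Delta\to0$. Fix $\Delta$ so small that $J_0=[x_0-\Delta,x_0+\Delta]\subset J$, that $P_*\in\mathcal P\{(M+M_0)/2\}$, and that the five functions defining $\mathcal N$ move by at most $\eta_0/2$. On $J_0$, the functions $\mu_*$ and $v_*$ are polynomials and the error law is a fixed $Q$. The quantities in (5) are unchanged at $x_0$.

*Step 2: perturbations at two scales.* Choose $y$ in the interior of $\mathcal Y$ with $\sum_j\iota_ja_jy_j^{\gamma_j}>w$. Rescaling (4) shows that the supremum of $\varphi^{(d_j)}(0)$ subject to $[\varphi]_{s_j}\le L_j$ and $\|\varphi\|_2^2\le u$ is $C_jL_j^{1-2\gamma_j}u^{\gamma_j}$. Hence there are $\varphi_j\in C_c^\infty$ with

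$$[\varphi_j]_{s_j}<L_j,\qquad \|\varphi_j\|_2^2<y_jV_j,\qquad \iota_1D_1\varphi_1'(0)+\iota_2D_2\varphi_2(0)>w. \tag{21}$$

Apply (F) in $L^2(Q)$ to $\varepsilon$ and $(\varepsilon^2-1-\kappa_3\varepsilon)/\tau^2$. This gives bounded functions $\omega_1,\omega_2$ with

$$\mathsf E_Q\{\omega_1(\varepsilon)(1,\varepsilon,\varepsilon^2)\}=(0,1,\kappa_3),\qquad \mathsf E_Q\{\omega_2(\varepsilon)(1,\varepsilon,\varepsilon^2)\}=(0,0,1),$$

whose second moments are arbitrarily close to $1$ and $\tau^{-2}$. Choose them, and then a small $\ell_0\in(0,1)$, so that

$$\frac{\|\varphi_1\|_2^2\,\mathsf E_Q\omega_1^2}{V_1}<y_1,\qquad \frac{\|\varphi_2\|_2^2\,\tau^2\,\mathsf E_Q\omega_2^2}{(1-\ell_0)V_2}<y_2. \tag{22}$$

Let $N_1=\lfloor1/(h_1\log^2n)\rfloor$ and $N_2=\lfloor h_1/(h_2\log^2n)\rfloor$. For $1\le k\le N_1$ and $1\le l\le N_2$, put $x_k=x_0+kh_1\log n$ and $x_{kl}=x_k+lh_2\log n$. For signs $\zeta_k,\zeta_{kl}$, define

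$$\phi_1(x)=\sum_k\zeta_kh_1^s\varphi_1\Big(\frac{x-x_k}{h_1}\Big),\qquad \phi_2(x)=\sum_{k,l}\zeta_{kl}h_2^t\varphi_2\Big(\frac{x-x_{kl}}{h_2}\Big).$$

Both supports shrink to $x_0$. Let $\theta_1=\phi_1/\sigma_*$ and $\theta_2=\phi_2/v_*$. Under $P_\zeta$, the design is unchanged and $Y=\mu_*(X)+\sigma_*(X)\varepsilon$. Given $X=x\in J_0$, the variable $\varepsilon$ has $Q$-density

$$1+\theta_1(x)\omega_1+\theta_2(x)\omega_2. \tag{23}$$

Off $J_0$, the law is that of $P_*$. For large $n$, (23) is a probability density. The mean and variance functions of $P_\zeta$ are $g_{j*}+\Phi_j$, where

$$\Phi_1=\phi_1,\qquad \Phi_2=\phi_2+\kappa_3\sigma_*\phi_1-\phi_1^2. \tag{24}$$

*Step 3: $P_\zeta\in\mathcal N$ for large $n$.* Distinct bumps of $\phi_j$ are at least $h_j(\log n)/2$ apart, and $\|\phi_j^{(p_j)}\|_\infty=O(h_j^{s_j-p_j})$. Hence $[\phi_j]_{s_j}\le[\varphi_j]_{s_j}+o(1)$. For each fixed $k$, the $k$th derivative of $\kappa_3\sigma_*\phi_1-\phi_1^2$ is $O(h_1^{s-k})$. Its seminorm of order $t$ is thus $O(h_1^{s-t})=o(1)$. So $[\Phi_j]_{s_j}\le L_j$.

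To bound $[g_{j*}+\Phi_j]_{s_j}$, consider two points $x,x'$. If both lie in $J_0$, only $\Phi_j$ contributes. If neither lies in the support of $\Phi_j$, only $g_{j*}$ contributes. If $x$ lies in that support and $x'\notin J_0$, then $|\Pi(x)-\Pi(x')|\le|x-x'|-\Delta/2$. This leaves a fixed positive margin in the Hölder inequality for $g_{j*}$, which absorbs $\|\Phi_j^{(p_j)}\|_\infty=o(1)$. Thus (C1) holds.

The density (23) is $1+o(1)$ uniformly, which gives (C3). Its skewness and kurtosis are smooth functions of $(\theta_1,\theta_2)$ near zero, and $[\theta_j]_\nu=O(h_j^{s_j-\nu})=o(1)$. This gives (C4). All five functions defining $\mathcal N$ converge uniformly to those of $P_*$.

*Step 4: reduction to signs.* By (24) and $|x_{kl}-x_k|\le h_1/\log n$, uniformly in $k$, $l$ and $\zeta$,

$$\rho_\zeta(x_{kl})-\rho_*(x_{kl})=r_n\{\zeta_k\iota_1D_1\varphi_1'(0)+\zeta_{kl}\iota_2D_2\varphi_2(0)+o(1)\}.$$

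Let $\hat\zeta_{kl}$ be the sign of $\check\rho(x_{kl})-\rho_*(x_{kl})$, with ties set to $+1$. By (21), for large $n$,

$$\zeta_k=\zeta_{kl}=-\hat\zeta_{kl}\quad\Longrightarrow\quad|\check\rho(x_{kl})-\rho_\zeta(x_{kl})|>wr_n. \tag{25}$$

*Step 5: separating the scales.* Let $\ell(x)=\ell_0$ on the union of the supports of the bumps of $\phi_2$, and $\ell(x)=1$ elsewhere. Then (23) is the mixture

$$\ell\Big(1+\frac{\theta_1\omega_1}{\ell}\Big)+(1-\ell)\Big(1+\frac{\theta_2\omega_2}{1-\ell}\Big),$$

where the second term is absent if $\ell=1$. For large $n$ both components are probability densities. Reveal the component from which each observation was drawn. The joint law of the design and these labels does not depend on $\zeta$. Conditionally on them, the observations are independent, and each depends on at most one sign.

The observations attached to a sign at scale $j$ have joint density $\prod_i\{1\pm u_i\omega_j(\varepsilon_i)\}$, with known $u_i=O(h_j^{s_j})$. Put $\mathcal I=\sum_iu_i^2\,\mathsf E_Q\omega_j^2$. As a function of the design and labels, $\mathcal I$ is a sum of $n$ independent nonnegative terms, each $O(h_j^{2s_j})$.

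Within the support of any bump of $\phi_1$, the set where $\ell\ne1$ has length $o(h_1)$. A change of variables therefore shows that $\mathsf E\mathcal I/\log n$ converges to the corresponding left side of (22), uniformly over the bumps. By Bernstein's inequality and a union bound, with probability tending to one, $\mathcal I\le y_j\log n$ for all bumps at both scales.

On this event, use $\log(1\pm u)\ge\pm u-\{1/2+o(1)\}u^2$ as $u\to0$, followed by Jensen's inequality. The overlap is at least

$$\mathsf E_Q\exp\Big\{-\Big|\sum_iu_i\omega_j(\varepsilon_i)\Big|-\big(\tfrac12+o(1)\big)\sum_iu_i^2\omega_j^2(\varepsilon_i)\Big\}\ge\exp\big\{-\mathcal I^{1/2}-\big(\tfrac12+o(1)\big)\mathcal I\big\}.$$

So Lemma 5 applies conditionally, with $\pi_j=n^{-y_j/2+o(1)}$. Since $y$ is interior to $\mathcal Y$,

$$N_1\pi_1=n^{(\lambda_1-y_1)/2+o(1)}\to\infty,\qquad N_1N_2\pi_1\pi_2=n^{(\lambda_2-y_1-y_2)/2+o(1)}\to\infty.$$

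By Lemma 5 and (25), the average over $\zeta$ of $P_\zeta(\sup_J|\check\rho-\rho_\zeta|\le wr_n)$ tends to zero, uniformly in $\check\rho$. This is the first assertion.

For the second, take $\check\rho=(\rho_n^-+\rho_n^+)/2$. If the band covers $\rho_P$ on $J$, then either $\sup_J|\check\rho-\rho_P|\le wr_n$ or its width exceeds $2wr_n$ somewhere on $J$. Along a suitable sequence in $\mathcal N$, the former event has probability tending to zero. ∎

*Proof of Corollary 1* Here $\iota_1=1$ and $\iota_2=0$. The proofs of Proposition 1 and of coverage in Theorem 1 use the tuning constants $L_j$ as exact bounds on the seminorms only in (20). Elsewhere, finite seminorms suffice. Since $\mu'''$ is uniformly continuous, $G(u)=\mu'''(x)u^3/6+o(1)$ uniformly. Thus $\int K_1G=o(1)$, and (20) holds for large $n$ whatever the value of $L_1>0$. Coverage follows, as does $\sup_x\hat W(x)=O_p(1)$, and $r_n=(\log n/n)^{2/7}$. ∎

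## References

Bertin K (2004) Minimax exact constant in sup-norm for nonparametric regression with random design. J Stat Plan Inference 123:225–242

Bjerve S, Doksum K (1993) Correlation curves: measures of association as functions of covariate values. Ann Stat 21:890–902

Brutsche J, Riepl L (2026) Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668

Cai L, Yang L (2015) A smooth simultaneous confidence band for conditional variance function. TEST 24:632–655

Chamberlain G (1987) Asymptotic efficiency in estimation with conditional moment restrictions. J Econom 34:305–334

Chernozhukov V, Chetverikov D, Kato K (2014) Anti-concentration and honest, adaptive confidence bands. Ann Stat 42:1787–1818

Derrida B (1985) A generalization of the random energy model which includes correlations between energies. J Phys Lett 46:L401–L407

Doksum K, Blyth S, Bradlow E, Meng X, Zhao H (1994) Correlation curves as local measures of variance explained by regression. J Am Stat Assoc 89:571–582

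Donoho DL (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab Theory Relat Fields 99:145–170

Fan J, Yao Q (1998) Efficient estimation of conditional variance functions in stochastic regression. Biometrika 85:645–660

Gaïffas S (2007) Sharp estimation in sup norm with random design. Stat Probab Lett 77:782–794. The version used here is arXiv:math/0509634

Giné E, Nickl R (2010) Confidence bands in density estimation. Ann Stat 38:1122–1170

Korostelev AP (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory Probab Appl 38:737–743

Low MG (1997) On nonparametric confidence intervals. Ann Stat 25:2547–2554

Müller UU, Schick A, Wefelmeyer W (2003) Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. Statistics 37:179–188

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3607

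von Bahr B, Esseen CG (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann Math Stat 36:299–303

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Stat 36:646–664

Young EH, Shah RD, Samworth RJ (2026) Outrigger local polynomial regression. arXiv:2603.11282

Zhang Y, Yang L (2017) A smooth simultaneous confidence band for correlation curve. TEST. doi:10.1007/s11749-017-0543-5
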